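# Sharp Time-Uniform Error Exponents for Non-Convex Stochastic Gradient Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chau and Rásonyi bounded the $p$-Wasserstein distance between Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) and its diffusion by $C(\lambda^{1/(2p)}+\delta^{1/(2p)})$, uniformly in time. Here $1\le p\le2$, $\lambda$ is the step size and $\delta$ measures the gradient variance. We study whether the loss in $p$ is necessary. If the initial law has a fourth moment, the bound improves to $C\lambda^{1/p}$, and no moment condition of finite order allows a larger exponent. Our main result concerns couplings that do not see the future. For every smooth one-dimensional double well at low temperature whose shallower well is underdamped, the best such coupling has error of exact order $\lambda^{1/p}$ for small $\delta$, even from a stationary start. If only the Gaussian noises are coupled, the exact order for a minibatch estimator is $(\lambda+\sqrt{\lambda\delta})^{1/p}$, so the exponent $1/(2p)$ is attained. For a standard double well, the $\lambda^{1/p}$ barrier disappears exactly at critical damping.

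## 1 Introduction

We work on a probability space $(\Omega,\mathcal F,P)$, enlarged whenever more randomness is needed. A dataset $\mathsf z_1,\dots,\mathsf z_N$ is fixed throughout. The task is to minimize the possibly non-convex empirical risk
$$F(x)=\frac1N\sum_{i=1}^Nf(x,\mathsf z_i),\qquad x\in\mathbb R^d.$$

Given a friction $\gamma>0$ and an inverse temperature $\beta>0$, put $\sigma=\sqrt{2\gamma/\beta}$. The underdamped Langevin diffusion $Y=(X,V)$ solves
$$dX_t=V_t\,dt,\qquad dV_t=-(\gamma V_t+\nabla F(X_t))\,dt+\sigma\,dB_t.\tag{1}$$
Its invariant law $\pi\propto\exp(-\beta(F(x)+\|v\|^2/2))$ concentrates near the global minimizers when $\beta$ is large. SGHMC is the chain $Y^\lambda=(X^\lambda,V^\lambda)$ given by
$$X^\lambda_{k+1}=X^\lambda_k+\lambda V^\lambda_k,\qquad V^\lambda_{k+1}=V^\lambda_k-\lambda\big(\gamma V^\lambda_k+g(X^\lambda_k,U_k)\big)+\sigma\sqrt\lambda\,\xi_{k+1}.\tag{2}$$
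The $\xi_k$ are standard Gaussian, the minibatches $U_k$ are identically distributed in a standard Borel space, and $Eg(x,U_k)=\nabla F(x)$. All these variables and $Y_0^\lambda$ are independent. Both processes have initial law $\mu_0$, and we write $t_k=k\lambda$.

For dissipative $F$, Chau and Rásonyi [CR, Theorem 2.8] proved that
$$\sup_k\mathfrak W_p(Y^\lambda_k,Y_{t_k})\le C\big(\lambda^{1/(2p)}+\delta^{1/(2p)}\big),\qquad1\le p\le2.\tag{3}$$
On a bounded time interval the order of convergence does not depend on $p$. We ask whether it must do so on an unbounded one.

We consider both the distance in (3) and the error of a single coupling that runs for all time. Call a joint construction of (1) and (2) an **adapted coupling** if there is a filtration $(\mathcal F_k)$ such that $Y_0,Y_0^\lambda$ are $\mathcal F_0$-measurable and each of
$$(B_{t_k+s}-B_{t_k})_{0\le s\le\lambda}\qquad\text{and}\qquad(\xi_{k+1},U_k)$$
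is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Their joint conditional law is unrestricted. This class contains every Markovian coupling of the two one-step kernels, including the synchronous and reflection couplings.

Call an adapted coupling **plain** if the Brownian increment and $\xi_{k+1}$ are each independent of $\mathcal G_k=\mathcal F_k\vee\sigma(U_j:j\ge0)$. Such a coupling ties the two Gaussian noises together but does not use minibatch randomness to build $B$. The couplings used in [CR] are of this kind. Define
$$\mathcal A_p(\lambda)=\inf_{\text{adapted}}\sup_k\|Y^\lambda_k-Y_{t_k}\|_p,\qquad\mathcal A_p^\circ(\lambda)=\inf_{\text{plain}}\sup_k\|Y^\lambda_k-Y_{t_k}\|_p.$$
Then
$$\sup_k\mathfrak W_p(Y^\lambda_k,Y_{t_k})\le\mathcal A_p(\lambda)\le\mathcal A_p^\circ(\lambda).\tag{4}$$

Section 2 states upper and lower bounds for all three quantities, and Section 3 compares them with earlier work. The proofs are in Section 4, with auxiliary estimates in Section 5.

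*Notation and conventions.* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathfrak W_p$ for the $p$-Wasserstein distance between the laws of two random variables. Always $1\le p\le2$. For $y=(x,v)$, put $h(y)=(v,-\gamma v-\nabla F(x))$. Also put $\iota w=(0,w)$, $\iota'w=(w,-\gamma w)$ and
$$\varphi(z)=\min(\|z\|,\|z\|^2)\le\|z\|^p.$$
Positive constants $c,C$ may change from line to line. They may depend on $F,d,\gamma,\beta,\mu_0$ and on $M,m,b$ below, but not on $\lambda,\delta,k,p$ or the coupling.

## 2 Assumptions and main results

The first four assumptions are in force everywhere.

**Assumption 2.1.** The function $F$ is non-negative and $C^1$, and $\nabla F$ is $M$-Lipschitz.

**Assumption 2.2 (Dissipativity).** There are $m>0$ and $b\ge0$ with $\langle x,\nabla F(x)\rangle\ge m\|x\|^2-b$.

**Assumption 2.3.** Each $g(\cdot,u)$ is $M$-Lipschitz with $\|g(0,u)\|\le M$. For some $\delta\in[0,1]$,
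$$E\|g(x,U_0)-\nabla F(x)\|^2\le2\delta M^2(1+\|x\|^2).$$

**Assumption 2.4.** The law $\mu_0$ has a finite fourth moment.

**Remark 2.5.** These conditions follow from those of [CR] after enlarging $M$. That paper assumes an exponential moment of $\mu_0$, although its proof of (3) uses only fourth moments.

We begin with the upper bounds that will be shown to be sharp.

**Theorem 2.6.** For all sufficiently small $\lambda$,
$$\mathcal A_p(\lambda)\le C\lambda^{1/p},\qquad\mathcal A_p^\circ(\lambda)\le C\big(\lambda+\sqrt{\lambda\delta}\big)^{1/p}.$$

*Proof.* See Section 4.2. ∎

By (4), the right side of (3) can be replaced by $C\lambda^{1/p}$. Under our assumptions this exponent cannot be raised.

**Theorem 2.7.** Let $q\ge4$ and $\eta>0$. There is a model with $d=2$, $\gamma=\beta=1$, exact gradients and an initial law with finite $q$-th moment such that, along a sequence $\lambda\to0$,
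$$\sup_k\mathfrak W_p(Y_k^\lambda,Y_{t_k})\ge c\lambda^{(1+\eta)/p}\qquad\text{for all }p\in[1,2].$$

*Proof.* See Section 4.3. ∎

For adapted couplings, neither a special potential nor a special initial law is needed.

**Assumption 2.8 (Double well).** We have $d=1$, and $F$ is smooth with bounded derivatives of each order at least two. It has exactly three critical points $x_-<0<x_+$, all non-degenerate, and $F(x_-)\le F(x_+)$.

The position of the maximum and the last inequality are only normalizations. The next theorem is our main result.

**Theorem 2.9.** Suppose that Assumption 2.8 holds and that $\gamma^2<4F''(x_+)$. There is $\beta_0=\beta_0(F,\gamma)$ such that, for every $\beta\ge\beta_0$ and every $\mu_0$, there are $c,C$ with the following properties. Let $\lambda\le c$, and let $\mathcal J$ be any interval of at least $C\lambda^{-1}\log(1/\lambda)$ indices.

(i) If $\delta\le c$, then for every estimator $g$ and every adapted coupling,
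$$\sup_{k\in\mathcal J}E\varphi(Y^\lambda_k-Y_{t_k})\ge c\lambda.$$
Hence $\mathcal A_p(\lambda)\asymp\lambda^{1/p}$.

(ii) Let $g(x,u)=F'(x)+u$, where $U_k$ is the mean of $1/\delta\in\mathbb N$ independent symmetric signs. Then for every plain coupling,
$$\sup_{k\in\mathcal J}E\varphi(Y^\lambda_k-Y_{t_k})\ge c\big(\lambda+\sqrt{\lambda\delta}\big).$$
Hence $\mathcal A_p^\circ(\lambda)\asymp(\lambda+\sqrt{\lambda\delta})^{1/p}$.

*Proof.* See Section 4.4. ∎

The estimator in (ii) is the usual minibatch gradient for $f(x,\mathsf z)=F(x)+\mathsf zx$ on the dataset $\{-1,1\}$. For a fixed batch size, (ii) gives exactly the order $\lambda^{1/(2p)}$ of (3).

The condition on the friction cannot be dropped.

**Theorem 2.10.** Let $d=1$, $F\in C^2$ and $\gamma^2\ge4\sup F''$. Suppose that gradients are exact and that $\mu_0$ has all moments. For every $\beta$ there is $p_*>1$ such that, for small $\lambda$, the synchronous coupling satisfies
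$$\sup_kE\|Y^\lambda_k-Y_{t_k}\|^p\le C\lambda^{\min(p,p_*)}.$$

*Proof.* See Section 4.5. ∎

**Corollary 2.11.** Let $F$ be the convolution of $(|x|-1)^2/2$ with a smooth, even, unimodal density $\omega$ supported in $[-\frac12,\frac12]$. Let gradients be exact and let $\mu_0$ have all moments. If $\gamma<2$ and $\beta$ is large, then $\mathcal A_p(\lambda)\asymp\lambda^{1/p}$. If $\gamma\ge2$, then $\mathcal A_p(\lambda)=o(\lambda^{1/p})$ for all $\beta$ and all $p>1$.

*Proof.* Here $F''=1-2\omega$, the critical points are $0,\pm1$, and $F''(\pm1)=\sup F''=1$. Apply Theorems 2.9 and 2.10. ∎

**Remark 2.12.** Theorem 2.9 is not a lower bound on the marginal distance, and the gaps in (4) are real. Take the potential of Corollary 2.11. Its diffusion satisfies $\mathcal W_2(\mathcal L(Y_t),\pi)\le Ce^{-ct}\mathcal W_2(\mathcal L(Y_0),\pi)$, by entropy regularization, hypocoercivity and Talagrand's inequality; see [GM]. Combined block by block with (9) below, this gives a marginal error $O(\lambda)$ when $\mu_0=\pi$.

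For $\gamma<2$, large $\beta$, a large fixed batch size and $p=2$, the three quantities in (4) are therefore
$$O(\lambda),\qquad\Theta(\lambda^{1/2}),\qquad\Theta(\lambda^{1/4}).$$
We do not determine the best marginal exponent for general initial laws with an exponential moment. The law in Theorem 2.7 has no such moment.

## 3 Related work and our contributions

Non-asymptotic analysis under dissipativity was developed in [RRT] for overdamped dynamics and in [GGZ] for SGHMC. The estimate (3) made the SGHMC bound uniform in time by means of the contraction theorem of [EGZ]. Akyildiz and Sabanis [AS] then removed the term that does not vanish with $\lambda$, obtaining $\lambda^{1/4}$ for $p=2$.

First-order bounds are known in several neighbouring settings. They hold in $\mathcal W_1$ for exact gradients and potentials that are convex at infinity [SW, LWY]. For stochastic gradients, they hold under strong convexity [PW], for test functions [YZ], and in $\mathcal W_2$ for the stationary law of overdamped schemes [ZC]. The argument of Remark 2.12 is of the kind used in [ZC]. Lower bounds on stationary bias appear in [PW, CCLZ].

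The closest precursor of Theorem 2.9 is due to Dietert, Evans and Holding [DEH]. For two copies of the force-free kinetic diffusion on a torus, they show that an $L^2$ bound obtained by co-adapted coupling must involve the square root of the initial distance. Their argument rests on a martingale which a confining force destroys. Limits of Markovian couplings in total variation, for quadratic potentials, are proved in [BCS], and limits of synchronous $L^p$ contraction in [Mon]. Almost sure instability of a noisy oscillator at small friction is studied in [Bax]. For adapted transport between SDEs on bounded time intervals, see [BKR].

Our contributions are the following.

- Theorem 2.9 determines the time-uniform discretization error, optimized over all adapted couplings. We know of no earlier lower bound for this quantity that exhibits the loss in $p$.
- Its proof shows that the expected Jacobian of the noisy double-well flow grows exponentially at low temperature, for every friction below critical damping. Theorem 2.10 shows that this range can be exact.
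- Theorems 2.6 and 2.7 determine the optimal exponent in (3) under a moment condition of any finite order $q\ge4$.

Theorem 2.6 itself combines known tools: the block argument of [CR], the coupling of [EGZ], and the absorption of gradient noise into Gaussian noise from [PW]. The order preservation used for Theorem 2.10 is also known; see [BM].

## 4 Proofs

### 4.1 A contraction result and the error recursion

Put $\varrho(y,y')=(1\wedge\|y-y'\|)(1+\|y\|^2+\|y'\|^2)$. Separating distances below and above one gives
$$\|y-y'\|^p\le2\varrho(y,y'),\qquad\varrho(y,y'')\le C\big(\varrho(y,y')+\varrho(y',y'')\big).\tag{5}$$

**Theorem 4.1 ([EGZ]).** There are $C_*,c_*>0$ with the following property. For each $\eta>0$ there is a Markovian coupling $(Y,Y')$ of two solutions of (1), driven by Brownian motions in a common filtration, such that for every square-integrable initial pair and all $t\ge0$,
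$$E\varrho(Y_t,Y_t')\le C_*e^{-c_*t}E\varrho(Y_0,Y_0')+\eta\big(1+E\|Y_0\|^2+E\|Y_0'\|^2\big).$$

This is Theorem 2.3 of [EGZ] in the form in which it is proved there. The coupling is their (3.1), and $\eta$ accounts for its smoothing parameter. Their semimetric is comparable to $\varrho$ by their (2.7)–(2.11).

For any adapted coupling, write
$$Z_k=Y_k^\lambda-Y_{t_k},\qquad\Delta_k=B_{t_{k+1}}-B_{t_k},\qquad D_k=\sqrt\lambda\,\xi_{k+1}-\Delta_k,\qquad\zeta_k=g(X_k^\lambda,U_k)-\nabla F(X_k^\lambda).$$
Both $D_k$ and $\zeta_k$ are martingale differences, and
$$Z_{k+1}=Z_k+\lambda\big(h(Y_k^\lambda)-h(Y_{t_k})\big)+\iota(\sigma D_k-\lambda\zeta_k)-I_k,\tag{6}$$
where
$$I_k=\int_{t_k}^{t_{k+1}}\big(h(Y_t)-h(Y_{t_k})\big)\,dt=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,dh(Y_t).\tag{7}$$
Since $X$ is $C^1$ and $\nabla F$ is Lipschitz, $dh(Y_t)=a_t\,dt+\sigma\iota'dB_t$ with $\|a_t\|\le C(1+\|Y_t\|)$. Fourth moments of both processes are bounded uniformly in time by Lemma 5.1. Thus, for sums over at most $(T+1)/\lambda$ consecutive indices,
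$$\Big\|\sum I_k\Big\|_2\le C_T\lambda,\qquad\Big\|\lambda\sum\zeta_k\Big\|_2\le C_T\sqrt{\lambda\delta}.\tag{8}$$

### 4.2 Proof of Theorem 2.6

On each block of time, the algorithm follows an auxiliary diffusion, which Theorem 4.1 brings close to $Y$.

*Proof.* Start from $Y_0=Y_0^\lambda$ and use blocks of $n=\lceil T/\lambda\rceil$ steps. At the first index $k$ of a block, run the coupling of Theorem 4.1 from $(Y_{t_k},Y_k^\lambda)$, with $\eta=\lambda$ and fresh noise. Its first component continues $Y$. Let $Y'$ be its second component, with Brownian increments $\Delta_j'$. We apply (6) to the pair $(Y^\lambda,Y')$.

For a plain coupling, take $\xi_{j+1}=\Delta_j'/\sqrt\lambda$ and draw the minibatches independently. Then $D_j=0$. Put $\epsilon=\lambda+\sqrt{\lambda\delta}$.

For a general adapted coupling, put $\epsilon=\lambda$ and proceed as follows. Given $\mathcal F_j$, the variable $\sqrt\lambda\,\zeta_j/\sigma$ is centred and bounded by $C\sqrt\lambda(1+\|X_j^\lambda\|)$. Couple $\xi_{j+1}-\sqrt\lambda\,\zeta_j/\sigma$ optimally in $L^2$ with a standard Gaussian vector. This can be done measurably in $X_j^\lambda$ [Vil, Corollary 5.22]. Sample $(\xi_{j+1},U_j)$ from its conditional law given that this Gaussian vector equals $\Delta_j'/\sqrt\lambda$. The pair then has the correct law given $\mathcal F_j$, and Lemmas 5.1 and 5.2 yield $\|\sigma D_j-\lambda\zeta_j\|_2\le C\lambda^{3/2}$.

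In either case, (8), orthogonality of martingale differences and Gronwall's lemma give
$$\|Y^\lambda_{k+j}-Y'_{t_{k+j}}\|_2\le C_T\epsilon,\qquad0\le j\le n.\tag{9}$$
By (5) and the Cauchy–Schwarz inequality,
$$E\varrho(Y^\lambda_{k+j},Y_{t_{k+j}})\le Ce^{-c_*j\lambda}E\varrho(Y_k^\lambda,Y_{t_k})+C_T\epsilon,$$
with $C$ independent of $T$. Choose $T$ so that $Ce^{-c_*T}\le1/2$. Iteration gives $\sup_kE\varrho(Y_k^\lambda,Y_{t_k})\le C\epsilon$, and (5) concludes the proof. ∎

### 4.3 Proof of Theorem 2.7

The process starts on a long ridge. Discretization changes the probability of falling to one side by order $\lambda$, and that mass must then be transported across the ridge.

*Proof.* Fix $r\in(0,1/4)$ with $2r(4q+1)\le\eta$. Let $\psi$ be smooth with values in $[0,1]$, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ outside $[-\frac12,\frac12]$. Let $G$ be smooth, even and non-increasing on $[0,\infty)$, with $G(u)=2-u^2$ for $|u|\le1$ and $G(u)=0$ for $|u|\ge2$.

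Take $L_1$ large and $L_{j+1}=e^{L_j}$. Choose smooth cutoffs $\chi_j$, equal to $1$ on $[L_j^3/2,2L_j^4]$ and supported in $[L_j^3/4,4L_j^4]$, with $|\chi_j'|\le CL_j^{-3}$ and $|\chi_j''|\le CL_j^{-6}$. Define
$$F(x)=\frac{r(1-r)}2\Big(x_1^2+x_2^2\,\psi\big(x_2/\|x\|\big)\Big)+\sum_jL_j^2\chi_j(x_1)G(x_2/L_j).$$
The first term is homogeneous of degree two, and it is smooth and positive off the origin. The sum is non-negative, has bounded Hessian, and has gradient $O(\|x\|^{1/3})$. Hence Assumptions 2.1 and 2.2 hold.

Let $\mu_0$ give mass $w_j\propto L_j^{-4q-1}$ to the point $y_j$ with $x=(L_j^4,0)$ and $v=(-rL_j^4,1)$. Its $q$-th moment is finite.

Fix a large $j$ and put $L=L_j$, $\lambda=L^{-1/(2r)}$ and $n=\lceil2\lambda^{-1}\log(1/\lambda)\rceil$. First start both processes at $y_j$, and realize the $\xi_k$ as normalized increments of $B$. Outside an event of probability $o(\lambda)$, we have $\sup_{t\le t_n}\|B_t\|\le\sqrt L$. We work where this bound holds.

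On the region $L^3/2\le x_1\le2L^4$, $|x_2|\le L^2$, the potential is $r(1-r)x_1^2/2+L^2G(x_2/L)$, so the coordinates decouple. The first is a stable linear system. Integration or summation by parts shows that it equals $L^4e^{-rt}+O(\sqrt L)$ for (1) and $L^4(1-r\lambda)^k+O(\sqrt L)$ for (2). In both cases it ends at $L^3(1+o(1))$. The force on the second coordinate is $O(L)$, so $|x_2|=O(Lt_n)$. Both processes therefore stay in the region.

Until $|x_2|$ reaches $L$, the variables $A=2x_2+v_2$ and $S=x_2-v_2$ solve
$$dA=A\,dt+\sqrt2\,dB^{(2)},\qquad dS=-2S\,dt-\sqrt2\,dB^{(2)},$$
or the corresponding Euler scheme. Let $\bar A$ solve the first equation, or its Euler scheme, for all times. Up to the exit we have $S=O(\sqrt L)$ and $3x_2=A+S$. So the exit has occurred if the final value of $|\bar A|$ exceeds $4L$.

Suppose that the exit is through $x_2\ge L$. At that time $\bar A\ge2L$ and $Q:=x_2+v_2\ge3L/2$. Afterwards $\bar A$ stays positive. The drift of $Q$ is non-negative while $x_2>0$, and $\dot x_2=Q-x_2$. Hence $Q\ge L$ and $x_2\ge L$ persist, also in discrete time. The other exit is symmetric.

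The final value of $\bar A$, divided by $e^{t_n}$ for (1) and by $(1+\lambda)^n$ for (2), is Gaussian with mean $1$. Its variance is, respectively,
$$1+O(\lambda^4)\qquad\text{and}\qquad2\lambda\sum_{k=1}^n(1+\lambda)^{-2k}=\frac1{1+\lambda/2}+O(\lambda^4).$$
Thus $P(|\bar A|\le4L)=O(L\lambda^2)=o(\lambda)$ for both processes, while $P(\bar A>0)$ is larger for (2) by at least $c\lambda$. Put
$$\mathcal S=\{x_1\ge L^3/2,\ x_2\ge L\},\qquad\mathcal S'=\{x_1\ge L^3/4,\ x_2\ge0\}.$$
We have shown that $P_{y_j}(Y_n^\lambda\in\mathcal S)-P_{y_j}(Y_{t_n}\in\mathcal S')\ge c\lambda$.

Now start from $\mu_0$. The atoms with $i>j$ have total mass $o(w_j\lambda)$. For $i<j$, Lemma 5.1 gives $P_{y_i}(Y_{t_n}\in\mathcal S')\le C_l(L_{j-1}^4/L^3)^{2l}$ for every $l$, which is $o(w_j\lambda)$ when $l$ is large. The set $\mathcal S$ is at distance at least one from the complement of $\mathcal S'$. Therefore
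$$\mathfrak W_p(Y_n^\lambda,Y_{t_n})^p\ge P(Y_n^\lambda\in\mathcal S)-P(Y_{t_n}\in\mathcal S')\ge cw_j\lambda\ge c\lambda^{1+\eta}.\qquad∎$$

### 4.4 Proof of Theorem 2.9

The argument has two parts. First, folding a curve across the barrier costs the noise less than carrying a point out of the bottom of a well. This makes small errors grow in $L^1$. Second, an adapted change of the noise can offset this growth only by an amount quadratic in the error. The quadratic error must therefore be as large as the error injected per unit time.

Let $J_{s,t}$ be the Jacobian of the flow of (1), so that $\partial_tJ_{s,t}=Dh(Y_t)J_{s,t}$ and $J_{s,s}=I$. On bounded time intervals it is bounded and Lipschitz in $(s,t)$, with deterministic constants. Define the Riemann–Stieltjes integral
$$R_t=\frac12\int_0^tJ_{s,t}\,dh(Y_s).$$

*Proof.* **Step 1: test functionals.** Take $\beta_0$ and $K_0$ from Lemma 4.2 below. Choose a Lipschitz function $\chi:\mathbb R^2\to[0,1]$ with compact support $K$, such that $\chi=1$ on $K_0$ and $E\chi(Y_t)\ge1/2$ for all $t$. Lemma 4.2 gives $T\ge1$ with
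$$E_y\big[\chi(Y_T)\|J_{0,T}z-\theta R_T\|\big]\ge5(\|z\|+|\theta|),\qquad y\in K,\ z\in\mathbb R^2,\ \theta\in\mathbb R.$$

The direction of the vector inside the norm can be approximated in $L^2$ by a Lipschitz function $\Phi(B)$ of finitely many integrals $\int_0^{s_i}B_t\,dt$, with $s_i\le T$ and $\|\Phi\|\le1$. Indeed, such integrals generate the $\sigma$-field of the path. For $\|z\|+|\theta|=1$ we can thus arrange
$$E_y\big[\chi(Y_T)\langle\Phi(B),J_{0,T}z-\theta R_T\rangle\big]>4.$$
For fixed $\Phi$ this expectation is continuous in $(y,z,\theta)$. By compactness, a finite list of functionals suffices.

Put $n=\lceil T/\lambda\rceil$ and
$$R^\lambda=\frac12\sum_{k<n}J_{t_{k+1},t_n}\big(h(Y_{t_{k+1}})-h(Y_{t_k})\big).$$
Summation by parts shows that $R^\lambda\to R_T$ in $L^2$, uniformly over $y\in K$. Hence, for small $\lambda$, every $y\in K$ and $z\in\mathbb R^2$ admit a $\Phi$ in the list with
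$$E_y\big[\chi(Y_{t_n})\langle\Phi(B),J_{0,t_n}z-\lambda R^\lambda\rangle\big]\ge3(\|z\|+\lambda).\tag{10}$$

**Step 2: linearization on a block.** Fix an adapted coupling and put
$$s=\sup_{k\in\mathcal J}E\varphi(Z_k),\qquad N_k=E\big[1_K(Y_{t_k})\|Z_k\|\big],\qquad\mathsf e=s+\lambda\delta+\lambda s^{1/3}+\lambda^{3/2}.$$
We may assume $s\le1$. Hölder's inequality and the fourth moment bound give $\|Z_k\|_2\le Cs^{1/3}$ on $\mathcal J$. Consider a block of $n$ steps inside $\mathcal J$, and shift time so that it starts at $0$.

Let $m_k=t_k+\lambda/2$ and $\alpha_k=\int_{t_k}^{t_{k+1}}(m_k-t)\,dB_t$. By (7),
$$I_k=\frac\lambda2\big(h(Y_{t_{k+1}})-h(Y_{t_k})\big)+\sigma\iota'\alpha_k+\int_{t_k}^{t_{k+1}}(m_k-t)(a_t-a_{t_k})\,dt.$$
Here $a_t=Dh(Y_t)h(Y_t)$, so the last term is $O(\lambda^{5/2})$ in $L^1$. Moreover,
$$\|h(y+z)-h(y)-Dh(y)z\|\le C\varphi(z),\qquad\big\|J_{t_k,t_{k+1}}-I-\lambda Dh(Y_{t_k})\big\|_2\le C\lambda^2.$$
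Iterating (6) therefore gives
$$Z_n=J_{0,t_n}Z_0-\lambda R^\lambda+\sum_{k<n}J_{t_{k+1},t_n}\big(\iota(\sigma D_k-\lambda\zeta_k)-\sigma\iota'\alpha_k+r_k\big),\qquad\sum_{k<n}E\|r_k\|\le C\mathsf e.\tag{11}$$

**Step 3: the coupling acts only at second order.** On $\{Y_0\in K\}$, select the first $\Phi$ in the list that satisfies (10) at $(Y_0,Z_0)$. Put
$$\ell=1_K(Y_0)\chi(Y_{t_n})\Phi(B),\qquad\ell_k=E\big[J_{t_k,t_n}^\top\ell\mid\mathcal F_k\big].$$
By Gronwall's lemma and the boundedness of $F'''$, the vector $J_{t_k,t_n}^\top\ell$ is a bounded $C$-Lipschitz function of the driving path $w$ for the norm $|w_{t_n}|+\int_0^{t_n}|w_t|\,dt$.

The Brownian increments after $t_{k+1}$ are independent of $\mathcal F_{k+1}$, so $\ell_{k+1}$ is obtained by integrating them out. Replacing $B$ on $[t_k,t_{k+1}]$ by its linear interpolation shows that
$$\ell_{k+1}=\psi_k(\Delta_k)+e_k,\qquad\|e_k\|_2\le C\lambda^{3/2},\tag{12}$$
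where $\psi_k$ is a bounded, $C$-Lipschitz, $\mathcal F_k$-measurable function.

Let $\psi$ be the second coordinate of $\psi_k$, and let $\Psi$ be its primitive vanishing at zero. Given $\mathcal F_k$, the variables $\Delta_k$ and $\Delta_k+D_k$ have the same law. Hence $E[\Psi(\Delta_k+D_k)-\Psi(\Delta_k)]=0$, and Taylor's formula yields
$$\big|E[\psi(\Delta_k)D_k]\big|\le CED_k^2.\tag{13}$$
Since $\xi_{k+1}$ and $U_k$ are independent given $\mathcal F_k$, we have $E[\psi(\Delta_k+D_k)\zeta_k]=0$. Thus
$$\lambda\big|E[\psi(\Delta_k)\zeta_k]\big|\le C\lambda E|D_k\zeta_k|\le C(ED_k^2+\lambda^2\delta).$$
Finally, $\alpha_k$ is centred, independent of $(\mathcal F_k,\Delta_k)$, and has variance $\lambda^3/12$. Together with (12), these facts give
$$\big|E\langle\ell_{k+1},\iota(\sigma D_k-\lambda\zeta_k)-\sigma\iota'\alpha_k\rangle\big|\le C\big(ED_k^2+\lambda^2\delta+\lambda^3\big).$$

By Lemma 5.3, the sum of the right side over the block is at most $C\mathsf e$. Pair (11) with $\ell$ and use (10). Since $\|\ell\|\le1_K(Y_{t_n})$ and $P(Y_0\in K)\ge1/2$,
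$$N_n\ge3N_0+\tfrac32\lambda-C\mathsf e.\tag{14}$$

If $\lambda$, $\delta$ and $s/\lambda$ were all below a small constant, (14) would give $N_n\ge3N_0+\lambda$ on every block in $\mathcal J$. After $j$ consecutive blocks, $N$ would be at least $3^{j-1}\lambda$. This contradicts $\sup_kN_k\le C$ once $j\ge C\log(1/\lambda)$, and (i) follows.

**Step 4: plain couplings.** Choose $\tau\in(0,1]$ such that $(J_{t,t'})_{22}\ge1/2$ whenever $0\le t'-t\le2\tau$. Put
$$n'=\lceil\tau/\lambda\rceil,\qquad\Sigma=\sum_{k=n-n'}^{n-1}U_k,\qquad\ell'=-\operatorname{sign}(\Sigma)\,\chi(Y_{t_n})\,(0,1).$$
For a plain coupling, $(U_k)_{k\ge n-n'}$ is independent of $\mathcal F_{n-n'}\vee\sigma(B)$.

Pair $\ell'$ with the version of (11) that starts at $n-n'$. The terms containing $Z_{n-n'}$, $R^\lambda$ and $\alpha_k$ have mean zero, because $\operatorname{sign}(\Sigma)$ is centred. The terms $D_k$ and $r_k$ contribute at most $C\mathsf e$ in absolute value, since (12) and (13) now hold in the filtration $(\mathcal G_k)$. As $\zeta_k=U_k$, the remaining contribution is
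$$\lambda\,\frac{E|\Sigma|}{n'}\sum_{k=n-n'}^{n-1}E\big[\chi(Y_{t_n})(J_{t_{k+1},t_n})_{22}\big]\ge\frac\lambda4E|\Sigma|\ge c\sqrt{\lambda\delta},$$
by Khintchine's inequality. Thus $N_n\ge c\sqrt{\lambda\delta}-C\mathsf e$.

Average this with (14), which holds for every $\delta\le1$. With $\epsilon=\lambda+\sqrt{\lambda\delta}$, we obtain
$$N_n\ge\tfrac32N_0+c\epsilon-C\mathsf e.$$
Since $\lambda\delta\le\sqrt\lambda\,\epsilon$, the last term is at most $c\epsilon/2$ when $\lambda$ and $s/\epsilon$ are small. The same contradiction proves (ii). The matching upper bounds are Theorem 2.6. ∎

The next three lemmas assume the hypotheses of Theorem 2.9.

**Lemma 4.2.** There are $\beta_0$ and a compact set $K_0$ with the following property. For $\beta\ge\beta_0$ and compact $K$, there is $T\ge1$ such that
$$E_y\big[1_{K_0}(Y_T)\|J_{0,T}z-\theta R_T\|\big]\ge5(\|z\|+|\theta|)\qquad\text{for all }y\in K,\ z\in\mathbb R^2,\ \theta\in\mathbb R.$$

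*Proof.* Take $\beta_0$ and $K_0$ from Lemma 4.3, and write $W_t=J_{0,t}z-\theta R_t$. Both $J_{1,T}$ and $W_T-J_{1,T}W_1$ are functions of $(Y_t)_{t\ge1}$. Projecting onto a top singular direction of $J_{1,T}$ gives
$$\|W_T\|\ge\|J_{1,T}\|\,|\langle u,W_1\rangle-r|,$$
where the unit vector $u$ and the number $r$ are also functions of $(Y_t)_{t\ge1}$. Given $Y_1$, this future is independent of $W_1$. Lemma 5.4 yields
$$E_y\big[1_{K_0}(Y_T)\|W_T\|\big]\ge c(\|z\|+|\theta|)\int_{K_0}E_{y'}\big[1_{K_0}(Y_{T-1})\|J_{0,T-1}\|\big]\,dy',$$
with $c$ independent of $T$. The integral is unbounded in $T$ by Lemma 4.3. ∎

We need some facts about the controlled equation
$$\ddot x+\gamma\dot x+F'(x)=\sqrt{2\gamma}\,\dot w,\qquad\mathcal I(w)=\frac12\int\dot w^2\,dt.\tag{15}$$
In integrated form it makes sense for continuous $w$, and $w=\beta^{-1/2}B$ gives (1). On bounded intervals, its solution is Lipschitz in $w$ for the uniform norm. For a control of finite action $\mathcal I(w)$, the energy $\mathcal E=F(x)+v^2/2$ satisfies
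$$\dot{\mathcal E}=-\gamma v^2+\sqrt{2\gamma}\,v\dot w\le\tfrac12\dot w^2.\tag{16}$$

Put $o_\pm=(x_\pm,0)$ and $H=F(0)-F(x_+)$. Without noise, the two branches of the unstable manifold of the origin tend to $o_-$ and $o_+$. Together with the three equilibria, they form a simple arc $\Gamma$, which we order from $o_-$ to $o_+$. The energy is coercive and decreases along non-constant orbits. Hence $\Gamma$ is the global attractor and attracts compact sets uniformly [Hal, Section 3.8].

**Lemma 4.3.** There are $\beta_0$ and a compact set $K_0$ such that, for $\beta\ge\beta_0$,
$$\limsup_{t\to\infty}\frac1t\log\int_{K_0}E_y\big[1_{K_0}(Y_t)\|J_{0,t}\|\big]\,dy>0.$$

*Proof.* We construct a random version of Smale's horseshoe. Take $w^*,P_1,P_2$ from Lemma 4.4. Fix $S$ with $\mathcal I(w^*)<S<H$, and put $\kappa=(H-S)/3$. Choose closed balls $Q_1,Q_2$ about $P_1,P_2$ whose points, when driven by $w^*$, tend to $o_+$ and $o_-$ respectively.

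Let $K_0$ be the closed $r$-neighbourhood of $\Gamma$, and let $O_\pm$ be the closed $r$-balls about $o_\pm$. A *crossing* is a curve in $K_0$ with one endpoint in each of $O_-$ and $O_+$. For small $r$:

- $O_\pm\subset\{\pm x>0,\ \mathcal E\le F(x_\pm)+\kappa\}$;
- every crossing, run from $O_-$ to $O_+$, visits $Q_1$ and later $Q_2$.

For the second property, extend an increasing homeomorphism $\Gamma\to[-1,1]$ to a continuous function $\psi$ on the plane. For small $r$, we have $\psi<\psi(P_1)$ on $O_-$ and $\psi>\psi(P_2)$ on $O_+$. By compactness, we also have $K_0\cap\{\psi=\psi(P_i)\}\subset Q_i$. Now apply the intermediate value theorem.

Consider the compact sets
$$\mathcal K_\pm=\{\pm x>0,\ \mathcal E\le F(0)-\kappa\},\qquad\mathcal K=\{\mathcal E\le\max\nolimits_{K_0}\mathcal E+H\}.$$
The set $\mathcal K_\pm$ lies in the basin of $o_\pm$. By (16), controls of action at most $S$ keep $O_\pm$ and $K_0$ in fixed compact subsets of the interiors of $\mathcal K_\pm$ and $\mathcal K$, respectively.

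Choose $T_0$ large and then $\eta>0$ small. Divide time into windows of length $T_0$. Call a window *quiet* if the increment path of $\beta^{-1/2}B$ on it is within $\eta$ of zero, and *folding* if it is within $\eta$ of $w^*$. By uniform attraction and continuity in $w$, we can ensure the following.

- A quiet window maps $\mathcal K$ into $K_0$ and $\mathcal K_\pm$ into $O_\pm$.
- A folding window maps $K_0$ into $K_0$, $O_-\cup Q_2$ into $O_-$, and $O_+\cup Q_1$ into $O_+$.

Under a folding window, the image of a crossing visits $O_-,O_+,O_-,O_+$ in this order. It therefore contains three crossings with non-overlapping parameter intervals.

Fix an integer $L\ge2T_0S/\eta^2$ and group the windows into rounds. If the first window of a round is folding, the round ends there and has multiplier $\mathsf m=3$. Otherwise it ends with its first quiet window or its $L$-th window, whichever comes first. In that case put $\mathsf m=1$ if the flow over the round maps each of $K_0,O_-,O_+$ into itself, and $\mathsf m=0$ if not. The multipliers of successive rounds are i.i.d.

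By the lower bound in Schilder's theorem [DZ, Theorem 5.2.3], as $\beta\to\infty$,
$$P(\mathsf m=3)\ge e^{-\beta(\mathcal I(w^*)+o(1))}.$$
There is $\eta'>0$ such that any path within $\eta'$ of $\{\mathcal I\le S\}$ on $[0,LT_0]$ keeps $O_\pm$ in $\mathcal K_\pm$ and $K_0$ in $\mathcal K$. So $\mathsf m=0$ requires either $L$ windows that are not quiet, or a path at distance at least $\eta'$ from $\{\mathcal I\le S\}$. The first event has probability at most $(4e^{-\beta\eta^2/(2T_0)})^L$. The upper bound in Schilder's theorem applies to the second. Thus
$$P(\mathsf m=0)\le e^{-\beta(S-o(1))}.$$
It follows that $E\mathsf m=1+2P(\mathsf m=3)-P(\mathsf m=0)>1$ for all large $\beta$.

After $n$ rounds, the image of a crossing contains $\mathsf m_1\cdots\mathsf m_n$ non-overlapping crossings. Each has length at least $\operatorname{dist}(O_-,O_+)$. The $n$-th round ends at a time $jT_0$ with $j\le nL$. Hence every smooth crossing $\mathsf c:[0,1]\to K_0$ satisfies
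$$\sum_{j\le nL}\int_0^1E_{\mathsf c(s)}\big[1_{K_0}(Y_{jT_0})\|J_{0,jT_0}\|\big]\,\|\mathsf c'(s)\|\,ds\ge c(E\mathsf m)^n.$$
Take $\mathsf c$ joining $o_-$ to $o_+$ within distance $r/2$ of $\Gamma$. Its translates by vectors of length at most $r/2$ are crossings. Integrating over these translates gives
$$\sum_{j\le nL}\int_{K_0}E_y\big[1_{K_0}(Y_{jT_0})\|J_{0,jT_0}\|\big]\,dy\ge c(E\mathsf m)^n,$$
which proves the lemma. ∎

The condition $\gamma^2<4F''(x_+)$ enters only through the next lemma.

**Lemma 4.4.** There are an eventually constant control $w^*$ with $\mathcal I(w^*)<H$ and points $P_1\prec P_2$ of $\Gamma\setminus\{o_-,o_+\}$ such that, when driven by $w^*$, the point $P_1$ tends to $o_+$ and $P_2$ tends to $o_-$.

*Proof.* Let $(q(t),\dot q(t))$, $t\in\mathbb R$, be the branch from the origin to $o_+$. The point $o_+$ is a focus, so $\dot q$ has a first zero, which we place at $t=0$. Then $\dot q>0$ on $(-\infty,0)$, $\ddot q(0)<0$ and $q(0)>x_+$.

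Each smooth position path determines a control through (15). The reversed path $x_0(t)=q(-t)$, $t\ge0$, has $\sqrt{2\gamma}\,\dot w=2\gamma\dot x_0$. Its action is
$$\gamma\int_{-\infty}^0\dot q^2\,dt=F(0)-F(q(0))<H.$$
Along a path $x$, the tangent vector to $\Gamma$ at $(q(0),0)$ evolves as $(u,\dot u)$, where
$$\ddot u+\gamma\dot u+F''(x(t))u=0,\qquad u(0)=0,\quad\dot u(0)=\ddot q(0).$$
Direct substitution shows that for $x=x_0$ the solution is $u_0(t)=-e^{-\gamma t}\dot q(-t)$. It is negative for $t>0$, and $(u_0,\dot u_0)=o(e^{-\gamma t})$.

Since $F''(0)<0<F''(x_+)$, the function $F'''(x_0)$ is non-zero on some compact interval in $(0,\infty)$. Let $\omega\ge0$ be a non-zero smooth bump supported there, and put $x=x_0-\eta\omega F'''(x_0)$. For small $\eta>0$ the action is still below $H$. Moreover $F''(x)\le F''(x_0)$, with strict inequality where $\omega>0$.

For this path, consider $\mathsf w=e^{\gamma t}(\dot uu_0-u\dot u_0)$. We have
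$$\dot{\mathsf w}=e^{\gamma t}\big(F''(x_0)-F''(x)\big)uu_0,\qquad(u/u_0)'=e^{-\gamma t}\mathsf w/u_0^2.$$
Initially $u=u_0$. It follows that $u\le u_0<0$ for all $t>0$, and that $\mathsf w$ is eventually a positive constant. The decay of $u_0$ then forces $\|(u,\dot u)\|\to\infty$. Consequently $\dot u<0$ at arbitrarily large times. Otherwise $u$ would be bounded and $\liminf|\dot u|=0$.

Take such a large time $t'$, and multiply $x$ by a fixed smooth cutoff that falls from $1$ to $0$ on $[t',t'+1]$. As $x,\dot x,\ddot x\to0$, the resulting control $w^*$ still has action below $H$. On $[t',t'+1]$ we have $F''<0$ along the path, so the inequalities $u<0$, $\dot u<0$ persist.

At time $t'+1$, the point $(q(s),\dot q(s))$ has therefore moved to $s(u,\dot u)(t'+1)+o(s)$. For small $s>0$ this lies in the open negative quadrant, and for small $s<0$ in the open positive quadrant. The local stable manifold of the origin has negative slope. The subsequent free motion thus follows the left branch to $o_-$ in the first case and the right branch to $o_+$ in the second. Take $P_1$ with $s<0$ and $P_2$ with $s>0$. ∎

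### 4.5 Proof of Theorem 2.10

*Proof.* In the coordinates $x$ and $u=v+\gamma x/2$, equation (1) reads
$$dx=\Big(u-\frac\gamma2x\Big)dt,\qquad du=\Big(-\frac\gamma2u+\frac{\gamma^2}4x-F'(x)\Big)dt+\sigma\,dB.$$
Each drift is non-decreasing in the other variable. Solutions $Y,Y'$ with the same noise therefore preserve the coordinatewise order. For ordered initial points $y,y'$, Theorem 4.1 with $\eta\to0$ gives
$$E\|Y_t-Y_t'\|\le C\|EY_t-EY_t'\|\le Ce^{-c_*t}\|y-y'\|(1+\|y\|^2+\|y'\|^2).$$
Comparison with the coordinatewise maximum extends the outer inequality to all $y,y'$. Also $\|Y_t-Y_t'\|\le e^{Ct}\|y-y'\|$. Hence, for some $p_0\in(1,3/2]$,
$$E\|Y_t-Y_t'\|^{p_0}\le Ce^{-c_*t/2}\|y-y'\|^{p_0}(1+\|y\|^2+\|y'\|^2).$$

Put $n=\lceil1/\lambda\rceil$, and let $Y^{(j)}$ be the diffusion restarted from $Y^\lambda_{jn}$ at time $t_{jn}$ with the same noise. By (9), $Y^{(j)}$ and $Y^{(j-1)}$ are within $C\lambda$ in $L^2$ at that time. Hölder's inequality and Lemma 5.1 give
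$$\|Y_t^{(j)}-Y_t^{(j-1)}\|_{p_0}\le C\lambda e^{-c(t-t_{jn})},\qquad t\ge t_{jn}.$$
Summing over $j$, and using (9) on the last block, yields $\sup_k\|Z_k\|_{p_0}\le C\lambda$. This proves the claim for $p\le p_0$. For larger $p$, interpolation with a sufficiently high bounded moment gives it with any $p_*\in(1,p_0)$. ∎

## 5 Technical lemmas

**Lemma 5.1.** For each $l\in\mathbb N$ and all $t$, we have $E\|Y_t\|^{2l}\le C_l(1+E\|Y_0\|^{2l})$. The same holds for $Y_k^\lambda$ when $\lambda\le\lambda_l$. The constants do not depend on the initial law.

*Proof.* The function
$$\mathcal V=1+F(x)+\tfrac12\|v\|^2+\tfrac\gamma2\langle x,v\rangle+\tfrac{\gamma^2}4\|x\|^2$$
is comparable to $1+\|y\|^2$ and has a Lipschitz gradient. Moreover,
$$\langle\nabla\mathcal V,h\rangle=-\tfrac\gamma2\big(\|v\|^2+\langle x,\nabla F(x)\rangle\big)\le C-c\mathcal V.$$
An increment of (2) has conditional mean $\lambda h$ and norm at most $C(\lambda\sqrt{\mathcal V}+\sqrt\lambda\|\xi\|)$. By Taylor's formula, the conditional mean of $\mathcal V^l$ after one step is at most
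$$\mathcal V^l+\lambda l\mathcal V^{l-1}(C-c\mathcal V)+C_l(\lambda^2\mathcal V^l+\lambda\mathcal V^{l-1}).$$
For small $\lambda$ this is at most $(1-c\lambda)\mathcal V^l+C_l\lambda$, and we iterate. Itô's formula gives the same conclusion for (1). ∎

The next lemma is a special case of [PW, Theorem 2.1]. We include a short proof.

**Lemma 5.2.** Let $\theta$ be centred, with $\|\theta\|\le a$, and independent of a standard Gaussian vector $\xi$. Then $\mathfrak W_2(\xi+\theta,\xi)\le C_da^2$.

*Proof.* We may assume $a\le1$. By the Benamou–Brenier formula, the distance is at most $\int_0^1\|E[\theta\mid\xi+s\theta]\|_2\,ds$. Given $\xi+s\theta=w$, the law of $\theta$ is tilted by $e^\psi$, where $\psi=s\langle w,\theta\rangle-s^2\|\theta\|^2/2$. The mean under the tilt $e^{r\psi}$ vanishes at $r=0$. Its derivative in $r$ is a covariance of $\theta$ and $\psi$, of norm at most $a^2(\|w\|+1)$. Integrating in $r$ proves the claim. ∎

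**Lemma 5.3.** On a block as in Step 2 of Section 4.4, $\sum_{k<n}ED_k^2\le C(s+\lambda\delta+\lambda^2)$.

*Proof.* The sums $S_j=\sum_{k<j}D_k$ form a martingale, with $E[D_k^2\mid\mathcal F_k]\le4\lambda$ and $ED_k^6\le C\lambda^3$. Summing (6) gives
$$\sigma|S_n|\le\|Z_n\|+\|Z_0\|+C\lambda\sum_{k<n}\|Z_k\|+\Big|\lambda\sum_{k<n}\zeta_k\Big|+\Big\|\sum_{k<n}I_k\Big\|.$$
The function $\varphi$ is comparable to the convex function $\sqrt{1+\|z\|^2}-1$, and $\varphi(az)\le a^2\varphi(z)$ for $a\ge1$. Jensen's inequality and (8) thus yield
$$E\varphi(S_n)\le C(s+\lambda\delta+\lambda^2).$$

Let $\tau$ be the first $j$ with $|S_j|>1$. Doob's inequality gives $P(\tau\le n)\le CE\varphi(S_n)$. On $\{\tau\le n\}$ we have $S_\tau^2\le4+4\sum_{k<n}D_k^6$. Consequently,
$$\sum_{k<n}ED_k^2=ES_n^2\le E\varphi(S_n)+E\big[(S_\tau^2+4n\lambda)1_{\{\tau\le n\}}\big]\le CE\varphi(S_n)+C\lambda^2.\qquad∎$$

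The last lemma shows that no initial offset can cancel the discretization error.

**Lemma 5.4.** Let Assumption 2.8 hold, and let $K,K_0$ be compact. There are $c>0$ and versions of the time-one transition density $\mathsf p$ and of the conditional laws such that
$$\mathsf p(y,y')\,E_y\big[\,|\langle u,J_{0,1}z-\theta R_1\rangle-r|\ \big|\ Y_1=y'\big]\ge c(\|z\|+|\theta|)$$
for all $y\in K$, $y'\in K_0$, $z\in\mathbb R^2$, $\theta,r\in\mathbb R$ and unit vectors $u$.

*Proof.* Normalize $\|z\|+|\theta|=1$. Put $W_t=J_{0,t}z-\theta R_t$, $\vartheta=-\theta/2$ and
$$\widetilde W_t=W_t-\vartheta\Big(h(Y_t)+\big(-\gamma X_t,\ \gamma^2X_t-F'(X_t)\big)\Big).$$
From $dW=Dh(Y)W\,dt+\vartheta\,dh(Y)$ we obtain
$$\frac{d\widetilde W}{dt}=\begin{pmatrix}0&1\\-F''(X)&-\gamma\end{pmatrix}\widetilde W+\vartheta\big(\gamma^2X-2F'(X)\big)\begin{pmatrix}1\\-\gamma\end{pmatrix}+\vartheta\begin{pmatrix}0\\\gamma XF''(X)\end{pmatrix}.\tag{17}$$
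In particular, $W_1$ is a continuous function of $z$, $\theta$ and $X\in C^1[0,1]$.

We claim that $\langle u,W_1\rangle$ is not constant on the $C^1$ paths with end data $y,y'$. Suppose that it is. Equation (17) does not involve $\dot X$, and these paths approximate every step function boundedly and almost everywhere. Hence $\langle u,\widetilde W_1\rangle$ takes the same value for all step functions $X$, with $\widetilde W_0$ fixed.

Let $(w^1_t,w^2_t)$ solve (17) for $X\equiv0$, and let $(u^1_t,u^2_t)=e^{(1-t)Dh(0)^\top}u$. The function $u^2$ is analytic and not identically zero. Change $X$ to the value $x$ on $[t,t+\varepsilon]$ and differentiate at $\varepsilon=0$. We find that, for each $t\in(0,1)$, the function
$$x\mapsto u^2_tF''(x)(\vartheta\gamma x-w^1_t)+\vartheta(u^1_t-\gamma u^2_t)\big(\gamma^2x-2F'(x)\big)$$
is constant.

If $\vartheta=0$, this forces $w^1\equiv0$, and then $w^2\equiv0$ and $z=0$, contrary to the normalization. If $\vartheta\ne0$, choose $t$ with $u^2_t\ne0$ and differentiate in $x$. This gives
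$$(x-c_1)F'''(x)=c_2F''(x)+c_3$$
for some real $c_1,c_2,c_3$. The functions $s\mapsto F''(c_1\pm e^s)$ are then bounded solutions on $\mathbb R$ of $f'=c_2f+c_3$, so they are constant. Thus $F''$ is constant, which is impossible for a double well. The claim follows.

By Girsanov's theorem, the law of $Y$ on $[0,1]$ has a density $\mathcal D$ with respect to the law of $\bar V=v+\sigma B$, $\bar X=x+\int\bar V$. The stochastic integrals in $\mathcal D$ are
$$\int_0^1V\,dV=\tfrac12(V_1^2-V_0^2-\sigma^2),\qquad\int_0^1F'(X)\,dV=\big[F'(X)V\big]_0^1-\int_0^1F''(X)V^2\,dt.$$
So $\mathcal D$ is a positive continuous function on $C^1[0,1]$.

The endpoint $\bar Y_1$ has a positive continuous Gaussian density $\bar{\mathsf p}(y,y')$. Given $\bar Y_1=y'$, the path $\bar X$ is the cubic with end data $y,y'$ plus a Gaussian bridge. The law of this bridge does not depend on $y,y'$, and its support consists of all $C^1$ paths with zero end data.

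Let $(\mathcal D,W_1)$ and $(\mathcal D',W_1')$ correspond to two independent bridges. By the triangle inequality, the left side in the lemma is at least
$$\tfrac12\bar{\mathsf p}(y,y')\,E\Big[1\wedge\big((\mathcal D\wedge\mathcal D')\,|\langle u,W_1-W_1'\rangle|\big)\Big].$$
This expression does not depend on $r$, and it is positive by the claim. It is continuous in $(y,y',z,\theta,u)$, which ranges over a compact set, so its minimum is positive. ∎

### 5.1 Dependence of the constants on the parameters

The results give the order in $\lambda$ and $\delta$ for a fixed model. The constant in Theorem 2.6 depends on $C_*$ and $c_*$, which deteriorate with $\beta$ and $d$. The threshold $\beta_0$ and the constant $c$ in Theorem 2.9 come from large deviation and compactness arguments and are not explicit. We make no claim of sharpness in $\beta$ or $d$.
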